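# Detecting infeasibility in hidden polytopes: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** A hidden polytope is described by affine constraints multiplied by unknown positive factors. Augmented Lagrangian methods may stop at infeasible points of such problems, and we ask when any other method could do better. We assume that the constraints can be evaluated only in the box $[-1,1]^n$, and that the logarithms of the factors have a known Lipschitz constant $\beta$ in the sup-norm. If $\beta<1/2$, feasible problems have no infeasible stationary points of the sum of squares of infeasibilities. Moreover, for one feasible equation, $k$ evaluations yield a point within distance $(2\beta)^k$ of the hidden hyperplane. For fixed $k$ and $n\to\infty$ this bound is exactly optimal, even with $k$ rounds of exponentially many evaluations. If $\beta>1/2$, telling feasible problems from infeasible ones requires exponentially many evaluations in the worst case. When the box is replaced by the unit ball of the $p$-norm, $1<p<\infty$, the threshold becomes the reciprocal of Franchetti's constant.

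**Keywords** Infeasibility detection · Augmented Lagrangians · Hidden polytopes · Evaluation complexity

## 1 Introduction

When a Nonlinear Programming solver stops at an infeasible point, the user does not know whether to blame the problem or the solver. Martínez and Prudente [15] argued that such failures cannot be excluded for any affordable method, so they should at least be quick and leave time for other initial points. They modified the Augmented Lagrangian algorithm Algencan [1] accordingly. Their test constraints are

$$\left[(x_{2i}-x_{2i-1}^2)^2+1\right](x_{2i-1}-x_{2i}-18)=0,\qquad i=1,\dots,n/2, \tag{1}$$

and they called the feasible set a "hidden" polytope. The positive factor in (1) does not change this set, but it leads the solver to infeasible points.

A constant factor would be harmless. In this paper we ask how fast a positive factor must vary in order to hide a polytope from Algencan, and how fast it must vary in order to hide it from every affordable algorithm, restarts included.

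We scale the box to $[-1,1]^n$ and allow evaluations only in the box, as in Algencan. Let $\beta$ be a known Lipschitz constant, in the sup-norm, of the logarithms of the factors. The two questions turn out to have the same answer.

- If $\beta<1/2$, the method of [15] has only feasible limit points on feasible problems, and it yields a finite proof of infeasibility on the others. A Gauss–Newton procedure solves the feasibility problem with accuracy $O((2\beta)^k)$ after $k$ evaluations of each constraint. For one feasible equation the accuracy is $(2\beta)^k$, and no algorithm guarantees a smaller number in all dimensions (Theorems 2.1, 2.2 and 3.1).
- If $\beta=1/2$, polynomially many evaluations suffice, but no bound independent of $n$ exists (Theorems 3.1 and 4.3).
- If $\beta>1/2$, there is an infeasible problem that no algorithm can distinguish from a random feasible one without exponentially many evaluations, even using derivatives of all orders (Theorem 4.2).

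This coincidence depends on the domain being a box. On the unit ball of the $p$-norm, $1<p<\infty$, false stationary points still appear at $\beta=1/2$. However, the jump from dimension-free to exponential cost occurs at $\beta=1/C_p>1/2$, where $C_p$ is the norm of the centering operator in $L^p$ (Theorems 4.1 and 4.2).

Fast convergence to stationary points of an infeasibility measure was studied in [7], and complexity bounds for approximating such points were given in [4]. These results do not decide whether feasible points exist. Proofs of infeasibility were obtained in [5] by solving subproblems globally, and the exponential cost of general global optimization is classical [18]. Lasserre [12] studied optimality conditions for convex sets described by nonconvex functions. Linear programs with unknown constraints were considered in [3], with an oracle that names a violated constraint. The closest results that we know are those of [20, 21], on the amount of error in function values that makes convex minimization intractable. In our setting all derivatives are exact and it is the slope of the perturbation that matters. We have not found this problem in the literature.

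Our lower bounds borrow two devices. The first is to make a function independent of a random set at points that are balanced with respect to that set [21, 22]. The second is to release one layer of information per round [2, 17]. The new ingredient is a visible exponential factor that absorbs part of the slope needed for hiding, and this is what gives the exact constants. The value of $C_p$ is due to Franchetti [8].

**Notation** We take $1<p\le\infty$ and $1/p+1/q=1$. The set $\Omega$ is $\{x\in\mathbb R^n \mid \|x\|_p\le1\}$, and "the box" means $p=\infty$, $q=1$. We write $t_+=\max\{0,t\}$. The indicator vector of $S\subseteq\{1,\dots,n\}$ is $\mathbf 1_S$, and $\mathbf 1=(1,\dots,1)$. For a random variable, $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$.

## 2 Algorithm

We deal with finite systems of the form

$$c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le0\ \ (i\in\mathcal I),\qquad x\in\Omega, \tag{2}$$

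where

$$c_i=w_i\,\ell_i,\qquad \ell_i(x)=b_i-a_i^Tx,\qquad \|a_i\|_q=1 .$$

Each $w_i$ is positive and continuously differentiable near $\Omega$. Writing $u_i=\log w_i$, we assume that

$$\|\nabla u_i(x)\|_q\le\beta\quad\text{for all }x\in\Omega. \tag{3}$$

The number $\beta>0$ is known, whereas $w_i$ and $\ell_i$ are not. The normalization of $a_i$ is no restriction, since (3) is unchanged when $w_i$ is multiplied by a positive constant. It makes $|\ell_i(x)|$ the distance, in the $p$-norm, from $x$ to the $i$-th hyperplane.

We denote by $v(x)$ the largest of the numbers $|\ell_i(x)|$, $i\in\mathcal E$, and $\ell_i(x)_+$, $i\in\mathcal I$. To *solve (2) with accuracy* $\varepsilon$ means either to declare, correctly, that (2) is infeasible, or to return $y\in\Omega$ with $v(y)\le\varepsilon$.

Let $T_i(x;y)=c_i(x)+\nabla c_i(x)^T(y-x)$. The product rule gives

$$T_i(x;y)=w_i(x)\ell_i(y)+c_i(x)\nabla u_i(x)^T(y-x). \tag{4}$$

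For $x,y\in\Omega$, the modulus of the last term is at most $2\beta|c_i(x)|$. Since $\nabla c_i/c_i=\nabla u_i-a_i/\ell_i$, we also have

$$\left|\frac{\|\nabla c_i(x)\|_q}{|c_i(x)|}-\frac1{|\ell_i(x)|}\right|\le\beta\qquad\text{if } c_i(x)\ne0. \tag{5}$$

Let us first see how the method of [15] behaves when it minimizes a smooth $f$ subject to (2) in the box. We denote its iterates, penalty parameters and tolerances by $x^k$, $\rho_k$ and $\varepsilon_k$. Let $\Lambda$ bound the moduli of its safeguarded multipliers, and define

$$\Phi=\sum_{i\in\mathcal E}c_i^2+\sum_{i\in\mathcal I}(c_i)_+^2,\qquad M=\max_{x\in\Omega}\Big(\|\nabla f(x)\|_1+\Lambda\sum_i\|\nabla c_i(x)\|_1\Big).$$

**Theorem 2.1** *Let $\Omega$ be the box and $\beta<1/2$. Let $\{x^k\}$ be an infinite sequence generated by the method of* [15]*, with $\{\varepsilon_k\}$ bounded. If* (2) *is feasible, then every stationary point of $\Phi$ on $\Omega$ and every limit point of $\{x^k\}$ is feasible, and*

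$$(1-2\beta)\,\rho_k\,\Phi(x^k)\le2(n\varepsilon_k+M)\quad\text{for all }k. \tag{6}$$

*If* (2) *is infeasible, then* (6) *fails for all large $k$.*

*Proof* Let $y$ be feasible and $x\in\Omega$. If constraint $i$ is violated at $x$, then $c_i(x)\ell_i(y)\le0$. Multiplying (4) by $c_i(x)$ and adding over the violated constraints, we get

$$\tfrac12\nabla\Phi(x)^T(x-y)\ge(1-2\beta)\Phi(x). \tag{7}$$

Thus, stationary points are feasible.

Let $G$ be the gradient of the $k$-th Augmented Lagrangian at $x^k$. Since $0\le(\mu+\rho t)_+-\rho t_+\le\mu$ for $\mu\ge0$, we have $\|G-(\rho_k/2)\nabla\Phi(x^k)\|_1\le M$. The stopping criterion of [15] says that $|G_j|\min\{1,D_j\}\le\varepsilon_k$, where $D_j\le2$ is the distance from $x_j^k$ to the bound towards which $-G_j$ points. Hence $G^T(x^k-y)\le2n\varepsilon_k$, and (6) follows from (7).

By [15, Lemma 2.3], limit points are feasible if $\{\rho_k\}$ is bounded. If $\rho_k\to\infty$ and (2) is feasible, they are feasible by (6). If (2) is infeasible, the same lemma gives $\rho_k\to\infty$, while $\min_\Omega\Phi>0$. So (6) eventually fails. □

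A violation of (6) is therefore a proof of infeasibility. Inequality (7) is a form of quasar-convexity (see [10]). The next algorithm uses more of the structure: it locates each hyperplane separately and then solves one linear feasibility problem.

**Algorithm 2.1**

Let $k\ge1$ be given and set $d=(2\beta)^{k-1}$.

**Step 1.** For each constraint $i$, start from $x^0=0$, compute

$$x^{j+1}\in\operatorname*{argmin}_{y\in\Omega}|T_i(x^j;y)|,\qquad j=0,\dots,k-2, \tag{8}$$

and set $\bar x^i=x^{k-1}$.

**Step 2.** Say that constraint $i$ is *far* if $\|\nabla c_i(\bar x^i)\|_q<(1/d-\beta)|c_i(\bar x^i)|$. If some far constraint $i$ is violated at $\bar x^i$, declare infeasibility and stop. Otherwise, discard the far constraints.

**Step 3.** Return $y\in\Omega$ such that the remaining constraints satisfy

$$|T_i(\bar x^i;y)|\le2\beta|c_i(\bar x^i)|\ \ (i\in\mathcal E),\qquad T_i(\bar x^i;y)\le2\beta|c_i(\bar x^i)|\ \ (i\in\mathcal I). \tag{9}$$

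If there is no such $y$, declare infeasibility.

Iteration (8) is the Gauss–Newton method without line search. The following lemma shows that it contracts the unobserved quantity $|\ell_i|$. We omit the index $i$ whenever a single constraint is discussed.

**Lemma 2.1** *If $\ell$ vanishes somewhere in $\Omega$, iteration* (8) *satisfies $|\ell(x^{j+1})|\le2\beta|\ell(x^j)|$.*

*Proof* Write $x=x^j$ and $x^+=x^{j+1}$, and let $y^*\in\Omega$ be a zero of $\ell$. If $T(x;x^+)=0$, the claim follows from (4). Otherwise $T(x;\cdot)$ has the sign of $c(x)$ throughout $\Omega$, and we may assume that this sign is positive. Then $0<T(x;x^+)\le T(x;y^*)$. Dividing by $w(x)$ and using (4), we obtain

$$-\ell(x)\nabla u(x)^T(x^+-x)<\ell(x^+)\le\ell(x)\nabla u(x)^T(y^*-x^+).$$

By (3), both outer terms have modulus at most $2\beta\ell(x)$. □

Steps 2 and 3 need only the following property of the points $\bar x^i$:

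$$|\ell_i(\bar x^i)|\le d\quad\text{whenever $\ell_i$ vanishes somewhere in }\Omega. \tag{10}$$

**Lemma 2.2** *Let $p$ and $\beta$ be arbitrary. Suppose that the points $\bar x^i\in\Omega$ satisfy* (10) *for some $d>0$ with $\eta:=2\beta d<1$. Then Steps* 2 *and* 3 *solve* (2) *with accuracy $2\eta/(1-\eta)$.*

*Proof* If constraint $i$ is far, (5) gives $|\ell_i(\bar x^i)|>d$. By (10), $c_i$ has constant sign on $\Omega$, so the constraint holds everywhere or nowhere. This justifies Step 2.

For the remaining constraints, (5) gives $|\ell_i(\bar x^i)|\le d/(1-\eta)$. By (4), every feasible point satisfies (9), so a declaration of infeasibility at Step 3 is correct. Again by (4), if $y$ satisfies (9), then $|\ell_i(y)|$ for $i\in\mathcal E$, and $\ell_i(y)$ for $i\in\mathcal I$, are at most $4\beta|\ell_i(\bar x^i)|\le2\eta/(1-\eta)$. □

**Theorem 2.2** *Let $\beta<1/2$ and $\eta=(2\beta)^k$. Algorithm* 2.1 *evaluates each constraint and its gradient $k$ times and solves* (2) *with accuracy $2\eta/(1-\eta)$. If* (2) *consists of one feasible equation, one more step of* (8)*, which needs no new evaluation, gives $v(x^k)\le\eta$.*

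*Proof* If $\ell_i$ vanishes in $\Omega$, then $|\ell_i(0)|\le1$. Apply Lemmas 2.1 and 2.2. □

## 3 Optimality of the rate in a box

From now on an *algorithm* is any procedure that works in rounds. In each round it chooses finitely many points of $\Omega$, using the previous answers and random bits, and receives the values and all the derivatives of the constraints at these points. At the end it returns a point of $\Omega$ or declares infeasibility. For instance, $N$ independent runs of a local solver from different initial points can be executed with $N$ points per round.

We will use Hoeffding's inequality [11, Theorems 2 and 4]. Let $X$ be the mean of $s$ values in $[-B,B]$ that are either independent or sampled without replacement from a fixed list. Then

$$\Pr(|X-\mathbb EX|>\delta)\le2\exp\left(-s\delta^2/(2B^2)\right). \tag{11}$$

**Theorem 3.1** *Let $\Omega$ be the box, $0<\beta\le1/2$, $k\ge1$ and $0<\varepsilon<(2\beta)^k$. There exist $\nu>0$ and $n_0$ such that the following holds for $n\ge n_0$. For every algorithm that uses $k$ rounds of at most $e^{\nu n}$ points, there is a feasible equation $c(x)=0$, whose factor is $C^\infty$ and satisfies* (3)*, on which the algorithm returns a point with $v\le\varepsilon$ with probability at most $e^{-\nu n}$.*

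*Proof* We construct a random equation, verify (3), and then show that each round uncovers only one layer of the construction.

*Construction.* Fix $r>0$ and $\beta'$ with $r^k>\varepsilon$ and $r/2<\beta'<\beta$. Put $t_j=r^j/2$ for $j=1,\dots,k$, $t_{k+1}=0$, and $\pi_j=t_j-t_{j+1}>0$. Since $t_j/\beta'<r^{j-1}$, we can fix $\tau_j\in(t_j/\beta',r^{j-1})$ and $C^\infty$ functions $\chi_j:\mathbb R\to[0,1]$ such that

$$\chi_j=0\ \text{ on }(-\infty,t_j/\beta'],\qquad \chi_j=1\ \text{ on }[\tau_j,\infty).$$

Let $\delta>0$ be so small that $r^k-2\delta>\varepsilon$, $4\delta<t_k/\beta'$, and $r^{j-1}-4\delta>\tau_j$ for all $j$. It will be reduced once more below. Let $\psi$ be a $C^\infty$ function with $\psi(t)=t$ for $|t|\le2\delta$, $0\le\psi'\le1$ and $|\psi|\le3\delta$.

Choose, uniformly and independently, a sign vector $\sigma\in\{-1,1\}^n$ and subsets $S_1,\dots,S_k$ of $S_0=\{1,\dots,n\}$, each with $s=\lceil\delta n/(4k)\rceil$ elements. Define

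$$m_j(x)=\frac1{|S_j|}\sum_{i\in S_j}\sigma_ix_i,\qquad \Delta_j=m_j-m_0,$$

and

$$\ell=(1-t_1)(1-m_0)+\sum_{j=1}^k\pi_j(1+m_j)-\delta=1-\delta-(1-r)m_0+\sum_{j=1}^k\pi_j\Delta_j. \tag{12}$$

We have $\ell(0)>0$. Consider the vertex with $x_i=-\sigma_i$ on $S_1\cup\dots\cup S_k$ and $x_i=\sigma_i$ elsewhere. There $\ell\le2ks/n-\delta$, which is negative for large $n$. So $\ell$ vanishes in $\Omega$. Moreover, $\|\nabla m_j\|_1=1$ and $\|\nabla\ell\|_1\le1$. Normalizing $\ell$ can only increase its modulus, so $v\ge|\ell|$.

Now set $H_{k+1}=\ell$ and

$$H_j=H_{j+1}-\pi_j\,\chi_j(H_{j+1})\,\psi(\Delta_j)\quad(j=k,\dots,1),\qquad c=e^{-\beta'm_0}H_1. \tag{13}$$

Note that $|H_j-\ell|\le3\delta t_1\le2\delta$ for all $j$.

*Verification of* (3). On the open set where $\ell<t_k/\beta'$, all the $H_j$ coincide with $\ell$. Elsewhere, $\ell$ and $H_1$ are both at least $t_k/(2\beta')$. Hence $c=w\ell$ with $w$ positive and $C^\infty$. In the first region $w=e^{-\beta'm_0}$, and (3) holds.

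Consider the second region. We write $O(\delta)$ for a vector whose 1-norm is at most $\delta$ times a constant that depends only on $k$, $r$, $\beta'$ and the $\chi_j$. By (13),

$$\nabla H_j=\left[1-\pi_j\chi_j'(H_{j+1})\psi(\Delta_j)\right]\nabla H_{j+1}-\pi_j\chi_j(H_{j+1})\psi'(\Delta_j)\nabla\Delta_j .$$

By induction, the norms $\|\nabla H_j\|_1$ are bounded by such a constant, and

$$\nabla H_1=\nabla\ell-\sum_j\pi_j\chi_j(H_{j+1})\psi'(\Delta_j)\nabla\Delta_j+O(\delta).$$

In $\nabla u=-\beta'\nabla m_0+\nabla H_1/H_1-\nabla\ell/\ell$ we may replace both denominators by $\ell+2\delta$, with an error $O(\delta)$. This gives

$$\nabla u=-\Big(\beta'-\sum_j\theta_j\Big)\nabla m_0-\sum_j\theta_j\nabla m_j+O(\delta),\qquad \theta_j=\frac{\pi_j\chi_j(H_{j+1})\psi'(\Delta_j)}{\ell+2\delta}\ge0 .$$

If $j$ is the smallest index with $\theta_j>0$, then $\ell+2\delta\ge H_{j+1}>t_j/\beta'$, and so

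$$\sum_i\theta_i\le \frac{t_j}{\ell+2\delta}\le\beta'.$$

Therefore $\|\nabla u\|_1$ exceeds $\beta'$ by at most a constant times $\delta$. We fix $\delta$, independently of $n$, so that (3) holds.

*Typical points.* Say that $x\in\Omega$ is *1-typical* if $|m_0(x)|\le\delta$ and $|\Delta_i(x)|\le\delta$ for all $i$. For $2\le j\le k+1$, say that $x$ is *$j$-typical* if $|\Delta_i(x)|\le\delta$ for all $i\ge j-1$. We claim that

$$\ell(x)\ge r^{j-1}-2\delta\quad\text{if $x$ is $j$-typical.} \tag{14}$$

For $j=1$ this follows from the second expression in (12). For $j\ge2$, drop the nonnegative terms with index smaller than $j-1$ from the sum in the first expression. Since $1-t_1\ge t_{j-1}$, we get

$$\ell\ge t_{j-1}(1-m_0)+t_{j-1}(1+m_0-\delta)-\delta\ge r^{j-1}-2\delta .$$

Let $x$ be $j$-typical, with $j\le k$. For $i\ge j$, (14) gives $H_{i+1}(x)\ge r^{i-1}-4\delta>\tau_i$. Thus, in a neighborhood of $x$, we have $\chi_i(H_{i+1})=1$ and $\psi(\Delta_i)=\Delta_i$ for all $i\ge j$. In that neighborhood,

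$$H_j=1-\delta-(1-r)m_0+\sum_{i<j}\pi_i\Delta_i. \tag{15}$$

Let $c^{[j]}$ be the function obtained by taking (15) as the definition of $H_j$ everywhere and completing the recursion (13). It depends only on $\sigma,S_1,\dots,S_{j-1}$, and it agrees with $c$ near every $j$-typical point.

*The run of the algorithm.* Fix the random bits, and consider a simulated run in which round $j$ is answered with $c^{[j]}$. If the algorithm is undefined on some sequence of answers, extend it arbitrarily. Regard the returned point, if any, as round $k+1$.

The points of round 1 are fixed. For $j\ge2$, the points of round $j$ depend only on $\sigma,S_1,\dots,S_{j-2}$. We apply (11) to the signs $\sigma_i$ for the condition on $m_0$, and to the sample $S_i$, conditionally on all the other choices, for the condition on $\Delta_i$. It follows that a given point of round $j$ fails to be $j$-typical with probability at most $2(k+1)e^{-s\delta^2/2}$.

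Take $\nu=\delta^3/(24k)$, so that $s\delta^2/2\ge3\nu n$. The probability that some point of the simulated run is not typical for its round is at most $2(k+1)^2e^{-2\nu n}$, which is smaller than $e^{-\nu n}$ for large $n$. Outside this event all the simulated answers are correct for $c$, so the true run coincides with the simulated one. By (14), the returned point then has $v\ge r^k-2\delta>\varepsilon$. Averaging over the random bits, we find one choice of $\sigma,S_1,\dots,S_k$ with the required property. □

Thus, for one feasible equation in the box and $\beta<1/2$, the best accuracy that can be guaranteed with $k$ evaluations tends to $(2\beta)^k$ as $n\to\infty$. Running $e^{\nu n}$ trials in parallel does not improve on the single sequence (8).

## 4 The threshold for affordable algorithms

For $1<p<\infty$ define

$$C_p=\max_{0\le\alpha\le1}C_p(\alpha),\qquad C_p(\alpha)=\left[\alpha^{p-1}+(1-\alpha)^{p-1}\right]^{1/p}\left[\alpha^{q-1}+(1-\alpha)^{q-1}\right]^{1/q},$$

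and set $C_\infty=2$. For finite $p$ we have $1\le C_p<2$ and $C_p=C_q$; also, $C_2=1$. We will use the following result of Franchetti [8] (see also [16]): if $1<q<\infty$, every real random variable with $\|\xi\|_q<\infty$ satisfies

$$\|\xi-\mathbb E\xi\|_q\le C_p\|\xi\|_q. \tag{16}$$

The next lemma bounds the loss incurred by maximizing a perturbed linear function over $\Omega$.

**Lemma 4.1** *Let $1<p<\infty$, $\|a\|_q=1$ and $C_p\|a-z\|_q<1$. If $y$ maximizes $z^Ty$ on $\Omega$, then $1-a^Ty\le C_p\|a-z\|_q$.*

*Proof* Clearly $z\ne0$. Let $\hat z=z/\|z\|_q$, so that $y_i=\operatorname{sign}(\hat z_i)|\hat z_i|^{q-1}$, and let $e=a-z$. Consider the random variable that takes the value $e_i/\hat z_i$ with probability $|\hat z_i|^q$, for each $i$ with $z_i\ne0$. Its mean is $e^Ty$, and (16) reads

$$\sum_{z_i\ne0}|e_i-(e^Ty)\hat z_i|^q\le C_p^q\sum_{z_i\ne0}|e_i|^q .$$

Since $C_p\ge1$, both sums may be extended to all the indices. With $t=a^Ty$ we have $e-(e^Ty)\hat z=a-t\hat z$. Therefore,

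$$\|a-t\hat z\|_q\le C_p\|a-z\|_q<1 .$$

The convex function $\tau\mapsto\|a-\tau\hat z\|_q$ equals 1 at $\tau=0$. It is smaller than 1 at $\tau=t$ and at $\tau=\|z\|_q>0$. Hence $t>0$, and $1-t\le\|a-t\hat z\|_q$. □

We now replace Step 1 of Algorithm 2.1 by the conditional gradient method with unit steps (see [14]), followed by bisection. The proof uses the fact that the initial point is the center of $\Omega$.

**Theorem 4.1** *Let $1<p<\infty$, $C_p\beta<1$ and $\theta=\max\{C_p\beta,1/2\}$. With $k$ evaluations of each constraint and its gradient one obtains* (10) *with $d=\theta^{k-2}$. Consequently, for $\varepsilon\in(0,1)$, problem* (2) *can be solved with accuracy $\varepsilon$ using $O(\log(2/\varepsilon))$ evaluations per constraint, where the constant depends only on $\theta$.*

*Proof* Consider one constraint. If $c(0)=0$, take $\bar x=0$. Otherwise we may assume that $c(0)>0$. Start from $x^0=0$. While $c(x^j)>0$, let $x^{j+1}$ minimize $\nabla c(x^j)^Ty$ over $y\in\Omega$. As soon as $c(x^{j+1})\le0$, generate the subsequent points by bisection on $[x^j,x^{j+1}]$.

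Suppose that $\ell$ vanishes in $\Omega$, so that $b\le1$. Put $\gamma_j=1-a^Tx^j$. Then $\gamma_0=1$, $\gamma_j\ge0$ and $\ell(x^j)\le\gamma_j$. While $c(x^j)>0$, the vector

$$z=-\nabla c(x^j)/w(x^j)=a-\ell(x^j)\nabla u(x^j)$$

satisfies $\|a-z\|_q\le\beta\gamma_j$. By Lemma 4.1 and induction, $\gamma_{j+1}\le C_p\beta\gamma_j\le\theta^{j+1}$.

If the sign changes at $x^{j+1}$, the variation of $\ell$ on $[x^j,x^{j+1}]$ is $\gamma_j-\gamma_{j+1}\le\theta^j$. So $|\ell(x^{j+1+i})|\le2^{-i}\theta^j$ for all $i\ge0$. In every case $|\ell(x^{k-1})|\le\theta^{k-2}$, and we take $\bar x=x^{k-1}$. The last assertion follows from Lemma 2.2, since $\beta<1$. □

Above $1/C_p$, a quick declaration of infeasibility cannot be trusted, whatever the algorithm.

**Theorem 4.2** *Let $1<p\le\infty$, $C_p\beta>1$ and $0<\varepsilon<1$. There exist $\nu>0$ and $n_0$ such that, for $n\ge n_0$, there are an infeasible equation $c^0(x)=0$ and a random feasible equation $c(x)=0$, whose factors are $C^\infty$ and satisfy* (3)*, with the following property. If an algorithm uses at most $e^{\nu n}$ points in total, then, with probability at least $1-e^{-\nu n}$:*

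- *its runs on $c$ and on $c^0$, with the same random bits, coincide;*
- *the returned point, if any, has $v>\varepsilon$ for the equation $c(x)=0$.*

*Proof* For $\alpha\in(0,1)$, let $\xi_\alpha$ take the value $1-\alpha$ with probability $\alpha$, and the value $-\alpha$ otherwise. For finite $p$, a direct calculation and the equality case of Hölder's inequality give

$$\|\xi_\alpha\|_q=\left[\alpha(1-\alpha)^q+(1-\alpha)\alpha^q\right]^{1/q},\qquad \min_t\|\xi_\alpha-t\|_q=\left[\alpha^{1-p}+(1-\alpha)^{1-p}\right]^{-1/p}.$$

The quotient of these two numbers is $C_p(\alpha)$. For $p=\infty$, the quotient $\|\xi_\alpha\|_1/\|\xi_\alpha+\alpha\|_1=2(1-\alpha)$ tends to 2 as $\alpha\to0$. In both cases we can fix $\alpha\in(0,1)$, $t\in\mathbb R$ and $\beta_0<\beta$ such that $\|\xi_\alpha-t\|_q<\beta_0\|\xi_\alpha\|_q$.

Let $S$ be a uniformly chosen subset of $\{1,\dots,n\}$ with $s=\lceil\alpha n\rceil$ elements. Define

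$$N=n^{1/q}\|\xi_{s/n}\|_q,\qquad a=\frac{\mathbf 1_S-(s/n)\mathbf 1}N,\qquad z=\frac{t\,\mathbf 1}N .$$

Then $\|a\|_q=1$ and, for large $n$, $\|a-z\|_q\le\beta_0$. The vector $z$ does not depend on $S$. Since $\mathbb Ea=0$, convexity of the norm gives $\|z\|_q\le\beta_0$.

Fix $\delta\in(0,1/4)$ such that $1-2\delta>\varepsilon$ and $K\beta_0<\beta$, where $K=1/(1-4\delta)$. Let $U:\mathbb R\to\mathbb R$ be $C^\infty$, with $0\le U'\le K$ and $U(\tau)=-\log(1-\delta-\tau)$ for $|\tau|\le2\delta$. Define

$$\ell(x)=1-\delta-a^Tx,\qquad u(x)=U(a^Tx)-Kz^Tx,\qquad c=e^u\ell,\qquad c^0(x)=e^{-Kz^Tx}.$$

The equation $c(x)=0$ is feasible. It satisfies (3), because

$$\nabla u=U'\cdot(a-z)-(K-U')\,z$$

has $q$-norm at most $K\beta_0$. The equation $c^0(x)=0$ is infeasible. It also belongs to our class: if we write $c^0(x)=w^0(x)(B-x_1)$ with $B$ large, then $\|\nabla\log w^0\|_q\le K\beta_0+1/(B-1)\le\beta$. Finally,

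$$|a^Tx|\le\delta\quad\Longrightarrow\quad c=c^0\text{ near }x,\ \text{ and }\ \ell(x)>\varepsilon. \tag{17}$$

We now estimate the probability that $|a^Tx|>\delta$ for a fixed $x\in\Omega$. There is a constant $A$ such that $\|a\|_\infty\le1/N\le An^{-1/q}$ for large $n$. If $p=\infty$, put $R=1$ and $x'=x$. Otherwise, choose $R$ with $AR^{-p/q}\le\delta/2$, and let $x'$ be obtained from $x$ by setting to zero the entries of modulus greater than $Rn^{-1/p}$. There are at most $n/R^p$ such entries, so Hölder's inequality gives

$$|a^T(x-x')|\le AR^{-p/q}\le\delta/2.$$

The number $a^Tx'$ is the mean of the values $sx'_i/N$ over $i\in S$, minus their mean over all $i$. These values lie in $[-AR,AR]$. By (11),

$$\Pr(|a^Tx|>\delta)\le2\exp\left(-\frac{s\delta^2}{8A^2R^2}\right)\le2e^{-3\nu n},\qquad \nu=\frac{\alpha\delta^2}{24A^2R^2}.$$

Fix the random bits and run the algorithm on $c^0$. The points that it evaluates or returns do not depend on $S$. For large $n$, all of them satisfy $|a^Tx|\le\delta$ with probability at least $1-e^{-\nu n}$. Both claims now follow from (17). □

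Note that the center of $\Omega$ has $v\le1$ for every feasible problem. So Theorem 4.2 says that, in the worst case, $e^{\nu n}$ evaluations achieve hardly more than none.

It remains to consider the box with $\beta=1/2$. By Theorem 3.1, no number of evaluations independent of $n$ guarantees an accuracy $\varepsilon<1$. However, the method of centers of gravity [13, 19] gives a polynomial bound. We need two facts about a convex body $Q\subset\mathbb R^n$ with centroid $x$:

- $x+(x-y)/n\in Q$ for all $y\in Q$ (the Minkowski–Radon inequality, see [6]);
- a half-space whose boundary passes through $x$ contains at most a fraction $1-1/e$ of the volume of $Q$ [9].

**Theorem 4.3** *Let $\Omega$ be the box, $\beta=1/2$ and $\varepsilon\in(0,1)$. Then* (2) *can be solved with accuracy $\varepsilon$ using $O(n\log(2n/\varepsilon))$ evaluations of each constraint and its gradient.*

*Proof* By Lemma 2.2, it suffices to obtain (10) with $d=\varepsilon/3$. As before, consider one constraint with $c(0)>0$. Put $Q_0=\Omega$ and let $x^j$ be the centroid of $Q_j$. If $c(x^j)\le0$, finish with $\lceil\log_2(1/d)\rceil$ bisections on $[0,x^j]$. Otherwise, let $z=-\nabla c(x^j)/c(x^j)$. If $\|z\|_1\ge1/d+1/2$, stop, since $\ell(x^j)\le d$ by (5). In the remaining case $\|z\|_1\le2/d$, and we set

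$$Q_{j+1}=\{y\in Q_j\mid z^T(y-x^j)\ge0\}.$$

Suppose that $\ell$ has a zero $y^*\in\Omega$, and let $W=\{y\in\Omega\mid\|y-y^*\|_\infty\le d/(2n+2)\}$. Assume that $W\subseteq Q_j$. The first fact above gives $\|y^*-x^j\|_\infty\le2n/(n+1)$. Then, by (4),

$$z^T(y^*-x^j)=1-\nabla u(x^j)^T(y^*-x^j)\ge\frac1{n+1}.$$

Hence $z\ne0$ and $W\subseteq Q_{j+1}$. By the second fact, $(d/(2n+2))^n\le(1-1/e)^j2^n$, so the process ends after $O(n\log(2n/\varepsilon))$ cuts. If it has not ended by then, or if $z=0$ occurs, $\ell$ has no zero in $\Omega$ and any point satisfies (10). □

## 5 Examples

### 5.1 False minimizers of the infeasibility

The equation

$$e^{\beta x_1}(1-x_1)=0$$

is feasible in $\Omega$ and satisfies (3) for every $p$. At the infeasible point $(-1,0,\dots,0)$, the derivative of its left-hand side with respect to $x_1$ is $e^{-\beta}(2\beta-1)$. This point is stationary for $\Phi$ if $\beta=1/2$, and it is a local minimizer of $\Phi$ on $\Omega$ if $\beta>1/2$. Since (7) holds for every $p$, false stationary points are possible exactly when $\beta\ge1/2$.

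For finite $p$ there is, therefore, a range $1/2<\beta<1/C_p$ in which false local minimizers exist but can be avoided cheaply. For the Euclidean ball this range is $1/2<\beta<1$. For the box it is empty.

### 5.2 Sparse constraints

In [15] the constraints (1) are imposed on $[-10,10]^n$, where they are feasible, and on $[-8,8]^n$, where they are not. The logarithmic derivative of the factor with respect to $x_{2i}$ equals 1 at $(x_{2i-1},x_{2i})=(0,1)$. After scaling we thus have $\beta\ge8$, far above the threshold.

Nevertheless, these problems are easy once they are known to be hidden polytopes, because each constraint involves only two variables. The function in (1) is negative at the four vertices of $[-8,8]^2$, which proves infeasibility. On $[-10,10]^2$ it is positive at the vertex $(10,-10)$, and bisection locates the hyperplane.

In general, if a constraint depends on $s$ known variables, $2^s$ evaluations at vertices of the box, followed by bisection, give (10) for any $\beta$. Taking $s=n$, we see that the worst-case cost per constraint in the box is $2^{\Theta(n)}$ for fixed $\beta>1/2$ and $\varepsilon\in(0,1)$. The same argument explains why we excluded $p=1$: that ball has only $2n$ vertices.

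## 6 Conclusions

The strategy of failing quickly and restarting rests on the premise that affordable algorithms cannot always avoid false infeasibility. For hidden polytopes in a box, we determined when this premise holds. If $\beta<1/2$, the method of [15] needs no restarts and its failures can be certified, while the best dimension-free rate of any method is $2\beta$. If $\beta>1/2$, false local minimizers of the infeasibility appear and, at the same time, the worst-case cost of every method becomes exponential. On the balls with $1<p<\infty$ these two events are separated, and the second occurs at $\beta=1/C_p$.

Our bounds count evaluations. The lower bounds use dense constraints with $C^\infty$ factors, and they assume that evaluations are confined to $\Omega$. We have not settled the case $\beta=1/C_p$ for finite $p$, nor the best exponent $\nu$ above the threshold.
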